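# On the Cost of General Position in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

How many threshold units does it take to put binary vectors into general position? Baum conjectured in 1988 that one layer of $O(\sqrt N)$ units can map any $N$ vertices of a hypercube to vectors of which every $\beta\sqrt N$ are linearly independent, for some constant $\beta>0$. The conjecture is disproved here, and the correct size is found, up to logarithmic factors, for every degree of independence. Making every $k$ images independent takes $k\min(\sqrt d,(N/k)^{1/3})$ units for the worst set of $N$ vertices of the $d$ hypercube. In high dimensions the conjectured $N^{1/2}$ thus becomes $N^{2/3}$. The case $k=2$ shows that about $N^{1/3}$ hyperplanes separate any $N$ binary vectors, whatever their length. The upper bound rests on an argument of Sylvester–Gallai type. A second layer lowers the cost to $k+\min(\sqrt d,N^{1/3})$, and further layers gain at most logarithmic factors. The conjecture also fails for random points in a cube of fixed dimension $d\ge2$, where the cost is about $N^{1/2+1/(2d)}$.

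## 1. INTRODUCTION

General position has been the standard hypothesis in the study of threshold nets since Cover (1965). Baum (1988) showed how much it buys. When no $k$ of the $N$ input vectors are linearly dependent, two units can enclose any $k-1$ of them in a thin slice that misses the others, so $O(N/k)$ units realize any dichotomy. Large sets of binary vectors are very far from general position. Baum therefore proposed to manufacture it with a preliminary layer. He conjectured, in his Section 5 and Appendix A, that for some constants $\alpha,\beta>0$ any $N$ vertices of a hypercube can be mapped by $\alpha\sqrt N$ threshold units so that no $\beta\sqrt N$ images are dependent. In his Section 6 he raised the same possibility for random points in a bounded region.

This paper asks the general question behind that proposal: what does a given amount of independence cost?

A *unit* is a function $h(s)=\theta(w\cdot s-t)$, where $\theta(x)=+1$ for $x\ge0$ and $-1$ otherwise. A *layer* of $G$ units assigns to $s$ the *image* $(h_1(s),\dots,h_G(s))$. Let $S$ be a set of $N$ points in $\mathbb R^d$, and let $2\le k\le N$. A layer puts $S$ in *$k$-general position* if the images of any $k$ distinct points of $S$ are linearly independent. I write $G_k(S)$ for the size of the smallest such layer. Its weights may depend on $S$. Clearly $G_k(S)\ge k$, and the parallel hyperplanes of Baum's Proposition 2 give $G_k(S)\le N$.¹

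Earlier work bears on the question from several sides. If the images could be chosen at will, $O(k)$ coordinates would suffice whenever $k$ is a fixed power of $N$. This follows from Rumsey's argument in Baum's appendix, and Ferber *et al.* (2023) found the sharp threshold for random sign vectors. Becchetti *et al.* (2026) study how many random hyperplanes give the images full rank, in terms of the angles between the inputs. The case $k=2$ amounts to separating points by hyperplanes, which Har-Peled and Jones (2017) analyzed for random points. Vershynin (2020) and Rajput *et al.* (2021) realized arbitrary dichotomies of well separated points with about $\sqrt N$ units, using deep nets. For binary vectors the first layer of Rajput *et al.* achieves separation with $O(\sqrt d\log N)$ units. I know of no earlier work that decides Baum's conjecture or determines the growth of $G_k$.

My main result is that, for all $2\le k\le N\le 2^d$,

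$$
\frac{c}{\log N}\;\le\;\frac{\max_S G_k(S)}{k\min\big(\sqrt d,\,(N/k)^{1/3}\big)}\;\le\;C\log^2N,
$$

where $S$ ranges over sets of $N$ vertices of the $d$ hypercube $\{1,-1\}^d$.

Section 2 proves the lower bound, which refutes the conjecture. Section 3 shows that randomly chosen units meet this bound in low dimensions and cannot meet it in high dimensions. Section 4, the heart of the paper, gives a construction whose size does not depend on the dimension. Section 5 determines the cost when more layers are allowed, and Section 6 treats random points.

The lower bounds concern the cost of general position itself. They do not exclude small nets that realize dichotomies by other means.

¹ Throughout, $\log$ is the logarithm to base 2. The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute except in Section 6.

## 2. LOWER BOUNDS FROM SMALL SUBCUBES

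This section constructs binary sets which are expensive to put in general position. Say that a unit *cuts* a set if it is not constant on it. Baum's lower bound for dichotomies counts the neighboring pairs that one hyperplane can cut. Linear independence imposes a similar demand on larger clusters.

LEMMA 1. *If a layer puts $S$ in $k$-general position, then every $Q\subset S$ with $|Q|\le k$ is cut by at least $|Q|-1$ of its units.*

*Proof.* The matrix $(h_i(s))_{i\le G,\,s\in Q}$ has rank $|Q|$. The rows of the units that do not cut $Q$ are all multiples of $(1,\dots,1)$. Q.E.D.

I therefore seek many clusters of which each hyperplane cuts only a few. Rajput *et al.* (2021) used clusters on a sphere in a similar way to bound the cost of separation. Here the clusters are subcubes. A *random $j$-subcube* of the $r$ hypercube is formed by letting a uniformly chosen set of $j$ coordinates vary and fixing the others at independent random signs. The next lemma uses the chain argument of Lubell (1966). For $j=1$ it is essentially the bound of O'Neil (1971).

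LEMMA 2. *For $1\le j\le r/2$, any unit cuts a random $j$-subcube with probability at most $2j/\sqrt r$.*

*Proof.* Reflect coordinates so that the unit $h$ has nonnegative weights. Order the coordinates at random, and let $v_i$ be the vertex equal to $+1$ in exactly the first $i$ of them. Independently let $i$ be binomial with $r-j$ trials and success probability $\frac12$. The subcube with lowest vertex $v_i$ and highest vertex $v_{i+j}$ equals any specified $j$-subcube with probability $2^{-(r-j)}/\binom rj$, so it is a random $j$-subcube.

It is cut only if $h(v_i)\ne h(v_{i+j})$. Since $h$ changes value at most once along $v_0,\dots,v_r$, this occurs for at most $j$ values of $i$. Each value has probability at most $1/\sqrt{r-j}\le2/\sqrt r$. Q.E.D.

THEOREM 1. *For $2\le k\le N\le2^d$ there is a set $S$ of $N$ vertices of the $d$ hypercube with*

$$
G_k(S)\ge c\,k\min\big(\sqrt d,(N/k)^{1/3}\big)\big/\log N .
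$$

*Proof.* Put $n=\lfloor N/k\rfloor$, $j=\lfloor\log k\rfloor$, and $r=\min(d,\lceil n^{2/3}\rceil)$. It suffices to find $S$ with $G_k(S)\ge ck\sqrt r/\log N$. If $r<2j$ this follows from $G_k(S)\ge k$, so assume $r\ge2j$. Let

$$
p=2j/\sqrt r,\qquad u=8pn+6\ln\big(8(2N)^r\big).
$$

I claim that there are $j$-subcubes $Q_1,\dots,Q_n$ of the $r$ hypercube, not necessarily disjoint or distinct, such that every unit cuts fewer than $u$ of them. The proof is the double sampling argument of Vapnik and Chervonenkis (1971).

Draw independent random $j$-subcubes $Q_1,\dots,Q_n,Q_1',\dots,Q_n'$. For a given unit let $X$ and $X'$ count the unprimed and primed subcubes that it cuts. Let $\mathcal E$ be the event that some unit has $X\ge u$ and $X'\le X/4$. Were the claim false, a unit with $X\ge u$ could always be selected by looking only at the $Q_i$. By Lemma 2 and Markov's inequality it would have $X'\le2pn\le u/4$ with probability at least $\frac12$. Hence $\Pr(\mathcal E)\ge\frac12$.

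Now condition on the unordered pairs $\{Q_i,Q_i'\}$. Together they contain at most $2N$ vertices. By Cover's (1965) count, units induce at most $2\sum_{i\le r}\binom{2N-1}{i}\le2(2N)^r$ dichotomies on these vertices. For each dichotomy $Y=X+X'$ is fixed, and $X-X'$ is a sum of at most $Y$ independent random signs. The event $\mathcal E$ requires $Y\ge u$ and $X-X'\ge3Y/5$ for some dichotomy. By Hoeffding's inequality each dichotomy does this with probability at most $e^{-9u/50}\le e^{-u/6}$. Thus $\Pr(\mathcal E)\le2(2N)^re^{-u/6}\le\frac14$, and the claim follows.

Regard the $r$ hypercube as a face of the $d$ hypercube, and let $S$ be any set of $N$ vertices containing all the $Q_i$. By Lemma 1 each $Q_i$ must be cut by at least $2^j-1\ge k/4$ units. Therefore $G_k(S)\ge nk/(4u)$. Finally $r\le2n^{2/3}$ gives $r\le3n/\sqrt r$, so $u\le Cn\log N/\sqrt r$. Q.E.D.

COROLLARY 1. *Baum's conjecture is false. For fixed $\beta>0$ and $k=\lceil\beta\sqrt N\rceil$, layers of $O(\sqrt N)$ units do not suffice once $d/\log^2N\to\infty$. For $d\ge N^{1/3}$ some sets require $\Omega(N^{2/3}/\log N)$ units.*

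## 3. RANDOM FEATURE DETECTORS

This section reduces the construction of a layer to the construction of a single random unit, and then settles the case of low dimension.

A *relation* is a nonzero function $a:S\to\mathbb R$. Its *support* is the set where it is nonzero. A unit $h$ *detects* $a$ if $\sum_sa(s)h(s)\ne0$. A layer puts $S$ in $k$-general position exactly when every relation supported on at most $k$ points is detected by one of its units.

LEMMA 3. *Let $p>0$. Suppose that a random unit detects each relation with support of size $m\le k$ with probability at least $pm$. Then $G_k(S)\le\lceil8\ln(2N)/p\rceil$.*

*Proof.* Draw $G=\lceil8\ln(2N)/p\rceil$ independent copies of the unit. Fix $T\subset S$ of size $m$, where $1\le m\le k$. Let $V_i$ be the space of functions that vanish off $T$ and are detected by none of the first $i$ units. Call step $i$ a success if $V_i\ne V_{i-1}$, or if no member of $V_{i-1}$ has support exactly $T$. Whatever happened earlier, a step succeeds with probability at least $pm$.

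If $V_G$ has a member with support $T$, then every success lowered the dimension, so there were fewer than $m\le Gpm/2$ successes. By Chernoff's bound this has probability at most $e^{-Gpm/8}\le(2N)^{-m}$. The sum over all $T$ is at most $\sum_{m=1}^k2^{-m}<1$. Q.E.D.

LEMMA 4. *Let $S$ lie in the ball of radius $R$ about the origin, and let $K\ge1/R$. Choose $w$ standard Gaussian and, independently, $t$ uniform in $[-3R,3R]$. Then $\theta(w\cdot s-t)$ detects a relation with support $T$ with probability at least $m'/(96RK)$, where $m'$ is the number of $x\in T$ satisfying*

$$
\sum_{y\in T,\ y\ne x}\frac1{|x-y|}\le K. \tag{1}
$$

*Proof.* Let $\tau=1/(8K)$. Call $x\in T$ *isolated* if $|w\cdot x|\le2R$ and $|w\cdot(x-y)|>2\tau$ for every other $y\in T$. The first condition fails with probability at most $\frac14$, by Chebyshev's inequality. The second fails for a given $y$ with probability at most $2\tau/|x-y|$. So a point satisfying (1) is isolated with probability at least $\frac12$.

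If $x$ is isolated, then $\sum_sa(s)\theta(w\cdot s-t)$ is constant in $t$ on each of the two open intervals of length $\tau$ adjoining $w\cdot x$. The two values differ by $2a(x)$, so one of them is nonzero. These intervals lie in $[-3R,3R]$ and are disjoint for different isolated points. The probability of detection is thus at least $(m'/2)\,\tau/(6R)$. Q.E.D.

PROPOSITION 1. *Any set of $N$ vertices of the $d$ hypercube has $G_k(S)\le Ck\sqrt d\log N$.*

*Proof.* With $R=\sqrt d$ and $K=k$, every point of a support of size at most $k$ satisfies (1). Apply Lemmas 4 and 3. Q.E.D.

By Theorem 1, random units are nearly optimal in the worst case when $d\le(N/k)^{2/3}$. In much higher dimensions the weights must be adapted to $S$. Indeed, by Lemmas 1 and 2, a layer chosen without looking at $S$ needs $ck\sqrt d/\log k$ units to have an even chance of handling a single random subcube of about $k$ points.

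## 4. SLICING IN HIGH DIMENSIONS

This section removes the dependence on $d$. I split $S$ into a part of low dimension, where Lemma 4 applies, and a remainder on which Baum's slices can be used even though general position fails.

Append a coordinate 1 to each point of $S$. The points become nonzero vectors in $\mathbb R^{d+1}$, no two of them proportional, and a unit becomes $\theta$ of a linear functional. Spans and subspaces refer to these extended vectors. The first tool is a slice that has been slightly tilted.

LEMMA 5. *For any subspace $U$ and unit $h$ there are units $h^+$ and $h^-$ such that $h^+-h^-$ equals $2h$ on $S\cap U$ and $0$ on $S\setminus U$.*

*Proof.* Write $h=\theta(\psi)$, moving the threshold slightly if necessary so that the functional $\psi$ has no zero on $S$. Choose a functional $\phi$ which vanishes on $U$ and at no point of $S\setminus U$. Take $h^\pm=\theta(\phi\pm\epsilon\psi)$ with $\epsilon>0$ small. Q.E.D.

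In particular, if $h$ detects the restriction of a relation to $S\cap U$, then one of $h^+,h^-$ detects the relation itself.

Call $I\subset S$ *elementary* if it is linearly independent and its span contains no other point of $S$. Lemma 5 lets a pair of units write arbitrary signs on an elementary set and zero elsewhere. Finding such sets is a classical extension of the Sylvester–Gallai problem (Bonnice and Edelstein, 1967), with quantitative versions due to Barak *et al.* (2011) and Dvir *et al.* (2014a). For Lemma 3, however, existence is not enough. I need a random elementary set that meets a support with probability proportional to the size of that support.

Fix an integer $\Delta\ge1$, and let $L$ be a subspace maximizing $|S\cap L|-\Delta\dim L$. Comparison with the zero subspace and with larger subspaces gives

$$
\dim L\le N/\Delta, \tag{2}
$$

$$
|(S\cap W)\setminus L|\le\Delta(\dim W-\dim L)\quad\text{for all subspaces }W\supset L. \tag{3}
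$$

The next lemma is a form of the scaling theorem of Barthe (1998) and Forster (2002). A short proof is given in Appendix A. The idea of applying such a scaling to dependent triples is taken from Dvir *et al.* (2014b) and Dvir and Hu (2016).

LEMMA 6. *Let $v_1,\dots,v_n$ be nonzero vectors in a real space of finite dimension, with repetitions allowed, and let $D$ be a positive integer. Suppose that every subspace $U$ contains at most $D\dim U$ of them. Then there is an inner product in which $\sum_i\langle u,v_i\rangle^2/\langle v_i,v_i\rangle\le2D$ for every unit vector $u$.*

An elementary set will be grown one point at a time. The following lemma shows that some available point always spoils few others.

LEMMA 7. *Let $I$ be elementary, and let $W\supset I$ be a subspace such that*

$$
|(S\cap W')\setminus W|\le2\Delta(\dim W'-\dim W)\quad\text{for all subspaces }W'\supset W. \tag{4}
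$$

*Let $B\subset S\setminus W$ be nonempty, with $I\cup\{x\}$ elementary for each $x\in B$. Say that distinct $x,y\in B$ conflict if $I\cup\{x,y\}$ is not elementary. Then some point of $B$ conflicts with at most $48\Delta$ others.*

*Proof.* By (4), Lemma 6 applies with $D=2\Delta$ to the projections of the points of $S\setminus W$ in $\mathbb R^{d+1}/W$. Let $\hat s$ be the projection of $s$, normalized in the resulting inner product. Call $s$ and $s'$ *close* if $|\langle\hat s,\hat s'\rangle|\ge\frac12$. Each point is close to at most $16\Delta$ points. Define a *link* to be an ordered pair $(x,z)$ of distinct close points with $x\in B$ and $z\in S\setminus W$. There are at most $16\Delta|B|$ links.

Consider the subspaces $P=\operatorname{span}(I,x,y)$ with $x,y$ distinct points of $B$. Each has dimension $|I|+2$. If $x\in B$ and $z\in S\setminus W$ is different from $x$, then $z\notin\operatorname{span}(I,x)$, because $I\cup\{x\}$ is elementary. Hence the only such $P$ that can contain both $x$ and $z$ is $\operatorname{span}(I,x,z)$. Thus each link lies in at most one $P$, and each conflicting pair lies in exactly one.

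The projection of $P$ has dimension at most 2. Of any three lines through the origin of a plane, two make an angle of at most $60^\circ$. So among any three points of $(S\cap P)\setminus W$, two are close. I use this to show that $P$ contains at most $\frac32$ as many conflicting pairs as links. Let $b=|B\cap P|$.

If $b\ge3$, every triple in $B\cap P$ includes a close pair, so at least a third of the $\binom b2$ pairs are close. Each close pair gives two links, and there are at most $\binom b2$ conflicts.

Suppose instead that $B\cap P=\{x,y\}$ and that $x$ and $y$ conflict. As $I\cup\{x,y\}$ is independent, $P$ contains a further point $z$ of $S$. Write $z=\lambda x+\mu y+v$ with $v\in\operatorname{span}I$. Both $\lambda$ and $\mu$ are nonzero, since $I\cup\{x\}$ and $I\cup\{y\}$ are elementary. If $z\in W$, then $\hat x=\pm\hat y$ and $(x,y)$ is a link. If $z\notin W$, then two of $x,y,z$ are close, and at least one of the two is in $B$. Either way $P$ contains a link.

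Altogether there are at most $24\Delta|B|$ conflicting pairs, so some point belongs to at most $48\Delta$ of them. Q.E.D.

LEMMA 8. *Let $A\subset S\setminus L$ be nonempty and let $0<q\le1/(200\Delta)$. There are a random elementary set $I\subset A$ and a fixed set $A'\subset A$, with $|A'|\ge|A|/2$, such that*

$$
\Pr(x\in I)\ge q/2\quad(x\in A'),\qquad \Pr(x,y\in I)\le q^2\quad(x\ne y).
$$

*Proof.* Give each point of $A$ an independent coin which shows heads with probability $q$. Put $\Psi(W)=|S\cap W|-2\Delta\dim W$. Begin with $I=\emptyset$, $W=L$, and $B=A$. By (3) the hypotheses of Lemma 7 hold.

While $B$ is nonempty, choose $x\in B$ with at most $48\Delta$ conflicts, remove it from $B$, and *examine* its coin. On tails do nothing more. On heads:

(a) delete from $B$ the points that conflict with $x$, and add $x$ to $I$;

(b) replace $W$ by a subspace maximizing $\Psi$ among those containing $W$ and $x$;

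(c) delete from $B$ the points of the new $W$.

Break all ties by a fixed rule. Step (b) restores (4), and steps (a) and (c) preserve the other hypotheses of Lemma 7. The process therefore runs until $B$ is empty, and $I$ is then elementary. Only points showing heads enter $I$, so $\Pr(x,y\in I)\le q^2$ and $\mathrm E|I|\le q|A|$.

It remains to count the points never examined. Step (a) deletes at most $48\Delta|I|$ points in all. For the final $W$ put $f=|(S\cap W)\setminus L|$ and $g=\dim W-\dim L$. Step (c) deletes at most $f$ points in all. Each use of (b) lowers $\Psi$ by at most $2\Delta$, because $\operatorname{span}(W,x)$ is one of the competitors. Thus $2\Delta g-f\le2\Delta|I|$. By (3) we have $f\le\Delta g$, whence

$$
f\le2\Delta g-f\le2\Delta|I|.
$$

The expected number of points never examined is accordingly at most $50\Delta q|A|\le|A|/4$. So at least half the points of $A$ are examined with probability at least $\frac12$. Let these form $A'$. Whether $x$ is examined does not depend on its own coin, and hence $\Pr(x\in I)\ge q/2$ for $x\in A'$. Q.E.D.

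PROPOSITION 2. *For any set $S$ of $N$ points there is a random unit which detects each relation with support $T$, $|T|\le k$, with probability at least*

$$
\frac{c\,|T\setminus L|}{(\Delta+k)\log N}.
$$

*Proof.* Assume $S\setminus L$ is nonempty, and let $q=1/(200(\Delta+k))$. Apply Lemma 8 to $A=S\setminus L$, then to $A\setminus A'$, and so on. This partitions $S\setminus L$ into sets $A_1',\dots,A_l'$, with $l\le1+\log N$, and supplies random elementary sets $I_1,\dots,I_l$. If $m_i=|T\cap A_i'|$, then inclusion–exclusion gives

$$
\Pr(I_i\cap T\ne\emptyset)\ge m_iq/2-m_i^2q^2/2\ge m_iq/4 .
$$

Choose $i$ uniformly, draw $I=I_i$, and assign independent random signs to the points of $I$. Since $I$ is linearly independent, some unit $h$ takes these values on $I$. Apply Lemma 5 with $U=\operatorname{span}I$, for which $S\cap U=I$, and select $h^+$ or $h^-$ by a fair coin.

When $I$ meets $T$, the sum $\sum_{s\in I}a(s)h(s)$ is nonzero with probability at least $\frac12$. In that event the selected unit detects $a$ with probability at least $\frac12$. The total probability is at least $q|T\setminus L|/(16l)$. Q.E.D.

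So far the points need not have been binary. Taking $L=\{0\}$ and applying Lemma 3 gives a result for real vectors.

COROLLARY 2. *If for every $r\ge0$ each $r$-dimensional affine subspace contains at most $\Delta(r+1)$ points of $S$, then $G_k(S)\le C(\Delta+k)\log^2N$.*

For binary vectors no such hypothesis is needed, because a subspace of low dimension can be treated as a small hypercube.

THEOREM 2. *Any set $S$ of $N$ vertices of the $d$ hypercube has*

$$
G_k(S)\le C\,k\min\big(\sqrt d,(N/k)^{1/3}\big)\log^2N .
$$

*Proof.* In view of Proposition 1, it is enough to prove $G_k(S)\le C\Delta\log^2N$ for $\Delta=\lceil k^{2/3}N^{1/3}\rceil$. Note that $\Delta\ge k$. Form $L$ with this $\Delta$, and let $r=\dim L$. By (2),

$$
k\sqrt r\le k\sqrt{N/\Delta}\le\Delta .
$$

If $r>0$, some $r$ of the $d+1$ coordinates determine a vector of $L$. These coordinates map $S\cap L$ injectively into the $r$ hypercube. Apply Lemma 4 there, with $R=\sqrt r$ and $K=k$, to obtain a random unit $h$. Then apply Lemma 5 with $U=L$, and select $h^+$ or $h^-$ by a fair coin. The selected unit detects a relation with support $T$, $|T|\le k$, with probability at least

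$$
\frac{|T\cap L|}{192k\sqrt r}\ge\frac{|T\cap L|}{192\Delta}.
$$

Use this unit or that of Proposition 2, each with probability $\frac12$. (If $r=0$, use only the latter.) The relation is detected with probability at least $c|T|/(\Delta\log N)$, and Lemma 3 completes the proof. Q.E.D.

Three cases of Theorems 1 and 2 deserve mention. Each refers to the worst set in unrestricted dimension, and holds up to logarithmic factors. The independence Baum asked for costs $N^{2/3}$ units. The $\sqrt N$ units he allowed buy only $k=N^{1/4}$. Finally, $N^{1/3}$ hyperplanes are necessary and sufficient to separate $N$ binary vectors from one another, since distinct images become pairwise independent when one constant unit is added.

## 5. MORE THAN ONE LAYER

This section considers layered nets, in which each layer receives only the outputs of the one before. Such a net puts $S$ in $k$-general position if any $k$ images in its last layer are linearly independent. With one layer, the price of separating neighbors is paid about $k$ times over. With two, it need be paid only once.

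The first layer will assign each point a short code. Rajput *et al.* (2021) obtained such codes from random parities computed by a deep subnetwork. I also use random parities, inside $L$, but the whole code will be a linear function of the outputs of a single layer.

THEOREM 3. *Any $N$ vertices of the $d$ hypercube can be put in $k$-general position by a net with at most $C\min(\sqrt d,N^{1/3})\log^2N$ units in its first layer and at most $Ck\log^{3/2}N$ in its second. For some such sets, every net of any depth that does so has at least $c\min(\sqrt d,N^{1/3})/\log N$ units in its first layer and at least $k$ in its last.*

*Proof.* The last layer plainly needs $k$ units. The first must give distinct images to distinct points, so it has at least $G_2(S)-1\ge G_2(S)/2$ units. Theorem 1 now gives the lower bound.

For the construction, let $L=\mathbb R^{d+1}$ if $d\le N^{2/3}$. Otherwise form $L$ as in Section 4 with $\Delta=\lceil N^{1/3}\rceil$. In either case $r=\dim L\le2\min(d,N^{2/3})$. Put $b=\lceil2\log N\rceil$. I construct an injective code $S\to\{0,1\}^{2b}$, each bit of which is a linear combination of units.

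The first $b$ bits vanish off $L$ and distinguish the points of $S\cap L$, if there are any. Let $x_1,\dots,x_r$ be coordinates that determine a vector of $L$. Choose $w_1,\dots,w_r$ independently, equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and form the integer valued function

$$
f=\sum_iw_i(x_i+1)/2 .
$$

At two distinct points of $S\cap L$ the parities of $f$ differ with probability $\frac12$. The parities of $b$ independent copies thus fail to distinguish some pair with probability at most $\binom N22^{-b}<\frac12$. Let $\lambda=\sqrt{2r\ln(4Nb)}$. By Hoeffding's inequality, the probability that $|w\cdot x|>\lambda$ for some copy and some point of $S\cap L$ is at most $\frac12$. Fix copies for which neither failure occurs.

Each $f$ now takes at most $\lambda+1$ values on $S\cap L$. On that set its parity is a linear combination of the units $\theta(f-t)$, with $t$ running over these values. By Lemma 5, twice as many units yield the function equal to this parity on $S\cap L$ and zero elsewhere. The first $b$ bits thus use at most $C\sqrt r\log^{3/2}N$ units.

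The last $b$ bits vanish on $L$ and label the points of $S\setminus L$, if there are any, with distinct nonzero strings. Each such bit is the indicator of a set $A\subset S\setminus L$. By Lemma 8 with $q=1/(200\Delta)$, a nonempty $A$ has an elementary subset of size at least $|A|/(800\Delta)$. Removing such subsets repeatedly partitions $A$ into at most $1+800\Delta\ln N$ elementary sets. The indicator of an elementary set is half the difference of two units, by Lemma 5 with $h\equiv1$. So these bits use at most $CN^{1/3}\log^2N$ units, and none when $d\le N^{2/3}$.

Let all these units form the first layer. Rescale the code to $\{1,-1\}^{2b}$. By Proposition 1, at most $Ck\sqrt b\log N$ threshold functions of the code put $S$ in $k$-general position. Each of them is a threshold function of the first layer outputs, and together they form the second layer. Q.E.D.

## 6. RANDOM POINTS IN A BOUNDED REGION

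This section treats the other setting that Baum proposed. The dimension $d\ge2$ is fixed, and constants may depend on it. Har-Peled and Jones (2017) showed that separating $N$ random points takes about $N^{2/(d+1)}$ hyperplanes. As in their work, I use a grid for the lower bound and treat unusually close pairs individually for the upper bound.

THEOREM 4. *Let $S$ consist of $N$ independent uniform points in $[0,1]^d$. Let $N^{1/(d+1)}\le k\le N$, and put $M=k^{1-1/d}N^{1/d}$. With probability tending to 1 as $N\to\infty$,*

$$
cM\le G_k(S)\le CM\log^2N .
$$

*Proof.* Divide the cube into $u^d$ equal cubical cells, where $u=\lceil(2N/k)^{1/d}\rceil$. Each cell contains at most $k/2$ points on average. By Chernoff's bound, with probability tending to 1 none contains more than $k$. Lemma 1 then requires a total of at least $N-u^d\ge N/2$ cuts, for large $N$.

A hyperplane meets at most $d+1$ cells in each column parallel to the axis on which its weight is largest in absolute value. A unit therefore cuts at most $(d+1)u^{d-1}$ cells. Hence $G_k(S)\ge cN/u^{d-1}\ge cM$.

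For the upper bound, call a point *crowded* if another point lies within distance $1/M$ of it. The hypothesis on $k$ gives $M^{d+1}\ge N^2$, so the expected number of crowded points is at most $CN^2M^{-d}\le CM$. With probability tending to 1 there are at most $M\log N$ of them.

Let $\rho=(k/N)^{1/d}$, so that $k/\rho=N\rho^{d-1}=M$. For $x\in S$ put

$$
Z_x=\sum_{y\in S:\ 1/M<|x-y|\le\rho}\frac1{M|x-y|}.
$$

Given $x$, this is a sum of independent terms in $[0,1]$ with total mean at most $CN\rho^{d-1}/M=C$. Thus $\mathrm Ee^{Z_x}\le C$, and with probability tending to 1 every $Z_x$ is at most $2\ln N$.

Fix a set $S$ with both properties, and let $T$ be the support of a relation, with $|T|\le k$. Every uncrowded $x\in T$ satisfies (1) with $K=M(1+2\ln N)$, since the points farther than $\rho$ from $x$ contribute at most $k/\rho$. Lemma 4, with $R=\sqrt d$, gives detection probability at least $c/(M\log N)$ times the number of uncrowded points in $T$.

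If there are crowded points, form a second random unit. Choose a crowded point $x$ uniformly, apply Lemma 5 with $U=\operatorname{span}(x)$ and $h\equiv1$, and select $h^+$ or $h^-$ by a fair coin. Its detection probability is at least $1/(2M\log N)$ times the number of crowded points in $T$. An equal mixture of the two random units satisfies Lemma 3 with $p=c/(M\log N)$. Q.E.D.

For $k$ of order $\sqrt N$ the cost is about $N^{1/2+1/(2d)}$, so $O(\sqrt N)$ units do not suffice in any fixed dimension. Notice also that $d=3$ gives $M=k^{2/3}N^{1/3}$. In this range of $k$, the worst binary vectors of any length cost about as much as random points in ordinary space.

## 7. SUMMARY

This paper has determined, up to logarithmic factors, the number of threshold units needed to put $N$ vertices of the $d$ hypercube in $k$-general position. With one layer the worst case cost is the product $k\min(\sqrt d,(N/k)^{1/3})$. With two or more layers it is the sum $k+\min(\sqrt d,N^{1/3})$. Baum's conjecture thus fails by a power of $N$, but becomes true up to logarithms when a second layer is allowed. Its analogue for random points in a cube of fixed dimension fails as well.

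The obstruction is a collection of small subcubes, each of which must be cut many times. The matching construction balances two kinds of unit. Random hyperplanes handle a subspace of dimension at most $(N/k)^{2/3}$, and tilted slices through elementary sets handle everything outside it.

I have not found the exact powers of $\log N$. In particular, for $d=O(\log^2N)$, which includes the full hypercube, Proposition 1 gives the conjectured size within a factor $O(\log^2N)$, and I do not know whether that factor can be removed. The hard sets of Theorem 1 are chosen at random, and explicit examples would be of interest. Finally, tilted slices may need finely tuned weights, and it is open whether Theorem 2 holds with small integer weights.

## APPENDIX A

This appendix proves Lemma 6. I use the theorem of Horn (1955): a finite family of vectors can be partitioned into $D$ linearly independent sets, some possibly empty, if every subfamily has at most $D$ times as many members as the dimension of its span. The hypothesis of Lemma 6 gives such a partition.

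*Proof of Lemma 6.* Fix coordinates. For symmetric matrices $P$ with all eigenvalues in $(0,1]$, define

$$
\Phi(P)=\sum_i\ln(v_i^TPv_i)-2D\ln\det P .
$$

Extend one of the $D$ independent sets, $J$, to a basis by adding vectors of Euclidean length 1. Let $H$ be the matrix whose columns form this basis. Each added vector $v$ has $v^TPv\le1$, so Hadamard's inequality for $H^TPH$ gives

$$
(\det H)^2\det P\le\prod_{v_i\in J}v_i^TPv_i .
$$

Take logarithms and sum over the $D$ sets. This shows that $\Phi(P)\ge-D\ln\det P-\kappa$, with $\kappa$ independent of $P$. Hence $\Phi(P)\to\infty$ as $\det P\to0$, and by compactness $\Phi$ attains its minimum at some $P$.

Use the inner product $\langle u,v\rangle=u^TPv$, and let $\langle u,u\rangle=1$. For $0\le\epsilon<1$ the matrix $P_\epsilon=P-\epsilon Puu^TP$ again has its eigenvalues in $(0,1]$, and $\det P_\epsilon=(1-\epsilon)\det P$. Minimality gives

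$$
0\le\frac{d}{d\epsilon}\Phi(P_\epsilon)\Big|_{\epsilon=0}=2D-\sum_i\frac{\langle u,v_i\rangle^2}{\langle v_i,v_i\rangle}.
$$

Q.E.D.
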